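\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\paragraph}[1]{\vspace{.4em}\noindent\textbf{#1}}
\newcommand{\alg}{\texttt{CycleComp}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Comparison in Population Protocols:\\ A Square-Root Gap, and Constant Space for Sparse Inputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{comparison} problem, $k$ out of $n$ randomly interacting agents are fixed in two baseline states $X_0$ and $Y_0$. The other agents, the \emph{workers}, start in arbitrary states and must learn which baseline state is more common. Alistarh, T\"opfer and Uzna\'nski gave a dynamics with $O(\log n)$ states and $O(\log n)$ parallel time, and the state count was recently lowered to $O(\log\log n)$. Both results assume $k=\Omega(\log n)$ and a constant ratio between the two counts.

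We show that a \emph{constant} number of states suffices whenever $1\le k\le n^{1-\eps}$ and the counts differ by at least $\gamma\sqrt{k}$, for any fixed $\eps,\gamma>0$. The protocol has deterministic transitions and does not depend on $n$. With high probability, \emph{every} worker is correct after $O(\log n)$ parallel time and stays correct for a prescribed polynomial time. A variant that depends on $n$ and has $O(\log\log n)$ states covers all $1\le k\le(1-\eps)n$.

For polynomially small error, the time is optimal, and so is the gap among protocols that run in this time. We also show that constant-state protocols which make all workers correct from arbitrary initial states cannot go beyond $k\le n^{1-\Omega(1)}$. All results concern the model without leaks.
\end{abstract}

\section{Introduction}

A population protocol~\cite{AADFP06} is run by $n$ anonymous agents that meet in uniformly random pairs and update their states by a common rule. The model describes well-mixed chemical systems, where each state has to be built as a separate molecular species. This makes it important to know which tasks can be solved quickly with a number of states that does not grow with $n$.

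The best-known example is approximate majority~\cite{AAE08,PVV09}. Opposite opinions cancel, and undecided agents adopt the opinions they meet. These rules amplify an initial lead of order $\sqrt{n\log n}$ into consensus in logarithmic time. However, they consume their input, and they cannot revise a consensus once it has formed. Detection and broadcast protocols~\cite{ADKSU17,DK18} were designed for the complementary situation, where a few permanent agents hold the input and everyone else may hold stale information.

\paragraph{The Comparison Problem.}
Alistarh, T\"opfer and Uzna\'nski~\cite{ATU21} joined the two settings. Some agents are fixed in \emph{baseline} states $X_0$ and $Y_0$, and the remaining \emph{workers} must find the larger group, from any initial configuration. Write
\[
k=|X_0|+|Y_0|,\qquad \Delta=\big||X_0|-|Y_0|\big| .
\]
The main theorem of~\cite{ATU21} assumes that both counts are $\Omega(\log n)$ and that $\Delta=\Omega(k)$. With $O(\log n)$ states and in $O(\log n)$ parallel time, it gives the correct opinion a constant-factor lead. Later work made all agents correct~\cite{BBHK22} and reduced the number of states to $O(\log\log n)$~\cite{GGS26}, again for logarithmic support and a constant ratio.

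\paragraph{Contribution.}
We give a protocol, \alg{}, that improves the space, the gap and the minimum count together (Theorem~\ref{th:main}). It needs only $k\ge1$ and $\Delta\ge\gamma\sqrt k$, for an arbitrarily small constant $\gamma$. It makes all workers correct in $O(\log n)$ parallel time with high probability. It has $O(1)$ states when $k\le n^{1-\eps}$. Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{llllll}
\hline
 & States & Baseline count & Gap $\Delta$ & Correct & Start\\
\hline
\cite{ATU21} & $O(\log n)$ & both $\Omega(\log n)$ & $\Omega(k)$ & constant fraction & arbitrary\\
\cite{AAL20} & $O(1)$ & $k,\,n-k=\Theta(n)$ & $\Omega(\sqrt{n\log n})$ & all & blank\\
\cite{BBHK22} & $O(\log n)$ & $k=\Omega(\log n)$ & $\Omega(k)$ & all & arbitrary\\
\cite{BBHK22} & $O(\log n)$ & $k=n$ & $n^{3/4+\eps}$ & all & arbitrary\\
\cite{GGS26} & $O(\log\log n)$ & $k=\Omega(\log n)$ & $\Omega(k)$ & all & arbitrary\\
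\hline
Thm.~\ref{th:main}(a) & $O(1)$ & $1\le k\le n^{1-\eps}$ & $\gamma\sqrt k$ & all & arbitrary\\
Thm.~\ref{th:main}(b) & $O(\log\log n)$ & $1\le k\le(1-\eps)n$ & $\gamma\sqrt k$ & all & arbitrary\\
\hline
\end{tabular}
\caption{Comparison in $O(\log n)$ parallel time. In \cite{BBHK22,GGS26} the input agents also have writable memory. In the other rows they have none, and correctness refers to the workers.}
\label{tab}
\end{table}

The baseline agents play two roles. Regardless of their colour, they drive a rock--paper--scissors oscillator, from which the workers read a three-phase clock. During one phase they also hand out tokens of their own colour. The next phase amplifies the majority among the tokens, and the third records the result and clears them. The sampling phase lasts $\Theta(\log n)$ time, so it reads each input about $\log n$ times. This is why a gap of $\sqrt k$ is enough, where a single reading would call for $\sqrt{k\log n}$.

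\paragraph{Analysis.}
Three points need care. First, the oscillator must be slowed by a large constant factor using deterministic rules, without masking the fluctuations of order $n^{-1/2}$ that push it off its equilibrium. We gate each reaction on the \emph{difference} of two labels, which makes the error quadratic in the imbalance of the labels. Second, the oscillator has several saddle points, and it must leave each within $O(\log n)$ time. One escape theorem covers all of them. Third, workers change phase at different moments, so sampling and amplification overlap. We use an urn argument that is valid for any interleaving of the two.

\paragraph{Extensions.}
With $O(\log\log n)$ states the workers can drive the oscillator themselves, which extends the result to $k\le(1-\eps)n$. We also prove two lower bounds. Polynomially small error requires time $\Omega((1+k/\Delta^2)\log n)$, with any number of states. Making all workers correct from arbitrary initial states requires $\Omega\big(\log\frac{\log n}{\log(n/k)}\big)$ states for $k\le n/2$, even if the counts are in ratio $2:1$.

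\paragraph{Related Work.}
The closest result is that of G\k{a}sieniec, Grodzicki and Stachowiak~\cite{GGS26}. Like Berenbrink, Biermeier, Hahn and Kaaser~\cite{BBHK22}, they restart a majority computation on every cycle of a self-repairing clock, and we follow the same plan. They also show that $\Omega(\log\log n)$ states are necessary, using inputs of linear size. Theorem~\ref{th:main}(a) shows that this barrier disappears for polynomially sparse inputs. Amir, Aspnes and Lazarsfeld~\cite{AAL20} consider linear counts and initialized workers. They place the gap needed for logarithmic time between $\sqrt n$ and $\sqrt{n\log n}$. Theorem~\ref{th:main}(b) attains the lower value, with $O(\log\log n)$ states. A synchronous form of comparison was studied in~\cite{BKN17}. Some of these papers tolerate faults that we do not treat, namely leaks~\cite{ATU21,AAL20} and continual input changes~\cite{BBHK22,GGS26}.

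Several of our components have known origins. Source-driven oscillators are due to Dudek and Kosowski~\cite{DK18}. Their constant-state randomized protocols take $O(\log^2 n)$ time, and they remark that the method compares counts whose \emph{logarithms} differ by a constant factor. Kosowski and Uzna\'nski~\cite{KU18} turned that oscillator into a phase clock for $1$ to $n^{1-\eps}$ sources. Our oscillator is a May--Leonard system~\cite{ML75}, and the function $P$ below is its classical Lyapunov function. Reactions of the same type, without sources, serve as a reset mechanism in~\cite{GGS26}. That paper also uses an urn analysis, and an escape lemma for repelling points, of which Theorem~\ref{th:escape} is a variant suited to saddles. Our labels are a form of synthetic coin~\cite{AAEGR17}. Collecting samples before spreading an opinion is familiar from noisy broadcast~\cite{FHK14}.

\section{System Model and Problem Statement}

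\paragraph{Population Protocols.}
In each \emph{step}, an ordered pair of distinct agents, the \emph{initiator} and the \emph{responder}, is chosen uniformly at random. Their states are updated by a deterministic transition function. One unit of \emph{parallel time} is $n$ steps.

\paragraph{The Comparison Problem.}
The \emph{input} is the pair $(|X_0|,|Y_0|)$. No transition creates or alters a baseline agent. Each of the $N=n-k$ workers outputs a colour, $X$ or $Y$, determined by its state. It is \emph{correct} if this is the colour of the larger baseline group.

\paragraph{Self-Stabilization.}
Workers start in arbitrary states. We require that all of them become correct quickly and remain so for polynomial time, with high probability. This notion is also called loose stabilization~\cite{Sudo12}. It covers a change of input, since the moment of the last change can be regarded as time zero.

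\section{The \alg{} Comparison Algorithm}

\subsection{The Baseline Algorithm}

\paragraph{Algorithm Description.}
The protocol has two integer constants $L$ and $r$. Each worker stores
\begin{itemize}[nosep]
\item a \emph{label} $h\in\mathbb Z_L$ and a \emph{species} in $\{A_0,A_1,A_2,B\}$, with indices taken modulo $3$;
\item a \emph{phase} in $\mathbb Z_3$ and a \emph{streak} in $\{0,\dots,r-1\}$;
\item a \emph{token}, which is $X$, $Y$ or absent, and an \emph{output} in $\{X,Y\}$.
\end{itemize}
This gives $72Lr$ worker states. All conditions below refer to the states before the interaction, except in rule (T4).

\emph{Oscillator.} When a worker $u$ initiates an interaction with a worker $v$, the species of $v$ changes according to the following nine rules, where the initiator is written first and $i\in\mathbb Z_3$:
\begin{equation}\label{eq:rules}
\begin{aligned}
\text{if } h_u=h_v:&\qquad A_i+B\to A_i+A_i,\qquad A_i+A_{i-1}\to A_i+A_i;\\
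\text{if } h_u=h_v+1:&\qquad A_i+A_{i-1}\to A_i+B.
\end{aligned}
\end{equation}
Whether or not a rule applies, $u$ sets $h_u:=h_v+1$.

\emph{Sparks.} A worker that responds to a baseline agent \emph{advances} its species, by $A_i\to A_{i+1}$ or $B\to A_0$. A worker of species $A_0$ that initiates an interaction with a baseline agent becomes $B$. We call both kinds of change \emph{sparks}.

\emph{Clock.} A \emph{reading} of a worker is an interaction in which it responds to another worker. At a reading, a worker in phase $i$ increments its streak if the initiator has species $A_{i+1}$, and otherwise sets it to $0$. When the streak would reach $r$, the worker enters phase $i+1$ with streak $0$.

\emph{Tokens.}
\begin{enumerate}[nosep,label=(T\arabic*)]
\item \emph{Sample.} A tokenless worker in phase $1$ that responds to a baseline agent receives a token of that agent's colour.
\item \emph{Cancel.} Two workers with opposite tokens both lose them.
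\item \emph{Recruit.} A tokenless worker in phase $2$ that meets a token holder, in either role, receives a token of the same colour.
\item \emph{Record.} After (T1)--(T3), a worker that is entering phase $0$ copies its token, if it has one, to its output, and discards the token.
\end{enumerate}

\paragraph{Guarantees.}
Part (a) of our main result concerns the protocol above, and part (b) the variant in Section~\ref{sec:dense}.

\begin{theorem}\label{th:main}
Fix $\eps,\gamma\in(0,1)$ and $c\ge1$. There are a constant $C$ and
\begin{enumerate}[nosep,label=(\alph*)]
\item a protocol with $O(1)$ states, independent of $n$, for inputs with $1\le k\le n^{1-\eps}$,
\item a protocol with $O(\log\log n)$ states, depending on $n$, for inputs with $1\le k\le(1-\eps)n$,
\end{enumerate}
with the following property for all sufficiently large $n$. If $\Delta\ge\gamma\sqrt k$, then for every initial configuration and every $t\ge C\ln n$, with probability at least $1-n^{-c}$ all workers are correct throughout the parallel time interval $[t,t+n^c]$.
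\end{theorem}

Neither protocol knows $k$ or $\Delta$. If $k\ge1$ and $|X_0|\ge C_2|Y_0|$ with $C_2>1$, then $\Delta\ge\frac{C_2-1}{C_2+1}\sqrt k$. So the theorem covers every constant ratio, including two agents against one.

\subsection{Algorithm Extensions and Discussion}

\paragraph{Time and gap.}
The first lower bound, applied with $p=n^{-c}$, shows that $\Omega(\log n)$ time is necessary, and that $O(\log n)$ time forces $\Delta=\Omega(\sqrt k)$.

\begin{theorem}\label{th:time}
Let $n\ge6$, $k_1>k_2\ge0$, $k=k_1+k_2<n$ and $\Delta=k_1-k_2$. Consider any protocol, with all workers starting in one fixed state. Suppose that on both inputs $(k_1,k_2)$ and $(k_2,k_1)$, all workers are correct after $Tn$ steps with probability at least $1-p$, where $0<p<1/4$. Then
\[
T\ge\tfrac18\max\{1,k/\Delta^2\}\ln\tfrac1{4p}.
\]
\end{theorem}

\paragraph{Space.}
The second lower bound puts no limit on the time.

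\begin{theorem}\label{th:space}
Let $n$ be sufficiently large, $k_1>k_2\ge1$ and $k_1+k_2\le n/2$. Consider a protocol with $S$ worker states. Suppose that on both inputs $(k_1,k_2)$ and $(k_2,k_1)$, for every initial configuration there is a step $t\ge n$ at which all workers are correct with probability at least $3/4$. Then
\[
S\ge\log_6\frac{\ln n}{\ln(n/k_2)}-1 .
\]
\end{theorem}

Take $k_1=2k_2$. For a bound $k_{\max}(n)\le n/2$, the guarantee of Theorem~\ref{th:main} for all $1\le k\le k_{\max}$ is then achievable with $O(1)$ states \emph{if and only if} $k_{\max}\le n^{1-\Omega(1)}$. The state count in part (b) is optimal as well, in line with~\cite{GGS26}.

\paragraph{Stationarity.}
The lower bound of~\cite{DK18} is invoked in~\cite{ATU21} against fast constant-state comparison. It applies to protocols whose state counts settle. Our counts keep oscillating while the outputs stay fixed, so there is no conflict.

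\section{Analysis of the Baseline Algorithm}\label{sec:analysis}

\paragraph{Notation.}
By symmetry, assume $|X_0|>|Y_0|$. For large $n$ we have $N\ge\eps n$. We work in continuous time, with each ordered pair interacting at rate $1/N$, and return to steps at the end. All statements about continuous time are restricted to the \emph{horizon} $[0,\ln^2n]$.

Put $g=2c+1$. We write \emph{w.h.p.} for probability $1-n^{-g+o(1)}$, which allows union bounds over polylogarithmically many events. Implicit constants may depend on $\eps,\gamma,c,L,r$, but not on the input or the initial configuration. The symbol $\pm\xi$ denotes a quantity of absolute value at most $\xi$.

For a function $f$ of the configuration, let $\LL f$ be the sum over interactions of the rate times the change of $f$. Let $\Gamma f$ be the same sum with the change squared. The \emph{martingale part} of $f$ is $M_f(t)=f(t)-f(0)-\int_0^t\LL f$. Thus $f-M_f$ is absolutely continuous, with derivative $\LL f$. We use Freedman's inequality in continuous time~\cite{Fre75,DvZ01}: if, up to a stopping time, the jumps of $f$ are at most $J$ and $\Gamma f\le V$, then the stopped martingale satisfies
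\begin{equation}\label{eq:freedman}
\Pr\Big[\sup_{t\le T}|M_f(t)|\ge\lambda\Big]\le2\exp\Big(-\frac{\lambda^2}{2VT+2J\lambda}\Big).
\end{equation}

Let $z_{q,h}$ be the fraction of workers with species $q$ and label $h$. Put
\[
z_q=\sum_hz_{q,h},\qquad \pi_h=\sum_qz_{q,h},\qquad d_{q,h}=z_{q,h}-z_q/L,\qquad \|d\|=\max_{q,h}|d_{q,h}|.
\]
By \eqref{eq:freedman}, w.h.p.\ the martingale parts of all these quantities stay below $n^{-0.45}$ in absolute value. Write $a_i=z_{A_i}$, $a=(a_0,a_1,a_2)$, $a^*=(\frac14,\frac14,\frac14)$, and $\rho=|a-a^*|$ for the Euclidean distance.

We use only three properties of sparks. Here $\sigma=k/N$.
\begin{enumerate}[nosep,label=(S\arabic*)]
\item Each worker is changed by sparks at rate at most $2\sigma$, where $1/N\le\sigma=o(1)$.
\item If $z_q\ge0.4$, workers of species $q$ are advanced at total rate at least $\sigma N/3$.
\item Sparks contribute $o(1)\|d\|+O(n^{-0.55})$ to $\LL d$, and $O(n^{-\eps}\rho+n^{-0.55})$ to $\LL a$.
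\end{enumerate}
The first two are immediate. For the third, sparks act on each vector $(z_{q,h})_q$ by the same linear map, of norm $O(\sigma)$. Their contribution to $\LL a_i$ is $\sigma(a_{i-1}-a_i)$, plus $\sigma(z_B-a_0)$ if $i=0$. This vanishes at $a^*$, where $z_B=\frac14$.

\subsection{Step One: Slowing the Oscillator}

Call a configuration \emph{regular} if $\|d\|\le n^{-0.4}$.

\begin{lemma}\label{lem:regular}
If $L\ge120$, then w.h.p.\ all configurations after time $O(\log n)$ are regular.
\end{lemma}
\begin{proof}
We have $\LL\pi_h=\pi_{h-1}-\pi_h+O(1/n)$. The linear part contracts vectors of sum zero at rate $1-\cos(2\pi/L)>0$ in the Euclidean norm. Applying this to $\pi-M_\pi$ gives $\pi_h=1/L+O(n^{-0.45})$ after time $O(\log n)$. From then on $z_{q,h}\le2/L$.

No agent changes its label and its species in the same interaction. Label changes therefore contribute
\[
z_q\pi_{h-1}-z_{q,h}+O(1/n)=-d_{q,h}+O(n^{-0.45})
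\]
to $\LL d_{q,h}$. Now take a rule of \eqref{eq:rules} with initiator species $p$, responder species $q\ne p$ and label offset $j\in\{0,1\}$. Among workers with label $h$, it moves mass at rate $z_{p,h+j}z_{q,h}$, and
\[
|z_{p,h+j}z_{q,h}-z_pz_q/L^2|=|d_{p,h+j}z_{q,h}+z_pd_{q,h}/L|\le3\|d\|/L.
\]
Its contribution to a coordinate of $\LL d$ is, up to sign, this rate minus its average over $h$, so it is at most $6\|d\|/L$. Summing over the nine rules and using (S3), we get $\LL d=-d+e$ with $\|e\|\le\|d\|/2+O(n^{-0.45})$. Gronwall's inequality for $d-M_d$ now gives $\|d\|=O(e^{-t/2}+n^{-0.45})$ after a further time $t$.
\end{proof}

Until the end of Section~\ref{sec:osc} we use \emph{slow time}, whose unit is $L$ ordinary units, and we scale $\LL$ and $\Gamma$ accordingly. Since $\sum_hd_{q,h}=0$,
\[
L\sum_hz_{p,h+j}z_{q,h}=z_pz_q+L\sum_hd_{p,h+j}d_{q,h}.
\]
Also $\sum_h|d_{q,h}|\le2z_q$. In a regular configuration, a rule with reactants $p,q$ thus fires at rate
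\begin{equation}\label{eq:flux}
N\Big(z_pz_q+O\big(\min\{n^{-0.8},\,n^{-0.4}z_p,\,n^{-0.4}z_q\}\big)\Big).
\end{equation}
Together with (S3), this gives
\begin{equation}\label{eq:drift}
\begin{gathered}
\LL a=F(a)+O(n^{-\eps}\rho+n^{-0.55}),\\
F_i(a)=a_i(z_B+a_{i-1}-2a_{i+1})=a_i(1-a_i-3a_{i+1}).
\end{gathered}
\end{equation}
Put $\eta=n^{-\eps/3}$ and define the smoothed densities $\bar a_i=a_i-M_{a_i}+2n^{-0.45}$. W.h.p., after time $O(\log n)$,
\begin{equation}\label{eq:ode}
0<\bar a_i-a_i\le\eta,\qquad \bar a_i'=\bar a_i(1-\bar a_i-3\bar a_{i+1})\pm\eta .
\end{equation}

\subsection{The Escape Theorem}

Relation \eqref{eq:ode} gives no progress near the zeros of $F$. There we use the following tool, proved in the Appendix. The function $H$ may take either sign, which lets us apply it at a saddle.

\begin{theorem}\label{th:escape}
Fix constants $C_1,\kappa>0$. Let $\RR$ be a set of configurations and $H$ a real function. Suppose that at every configuration in $\RR$ we have $|H|\le C_1$, an interaction changes $H$ by at most $C_1/n$, and
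\[
\LL H\ge\kappa\big(|H|+1/n+n\,\Gamma H\big).
\]
Then, from any configuration, the probability of staying in $\RR$ for time $t$ is $O(n^2)e^{-\Omega(t)}$.
\end{theorem}

We always apply this at a stopping time, to a set $\RR$ of regular configurations. Since regularity persists w.h.p., the process must leave $\RR$ by violating one of its other conditions.

\subsection{Step Two: The Oscillation}\label{sec:osc}

\begin{lemma}\label{lem:boundary}
W.h.p., at all times after $O(\log n)$, we have $\bar a_0+\bar a_1+\bar a_2\ge\frac12$ and $\bar a_0\bar a_1\bar a_2=O(\eta)$.
\end{lemma}
\begin{proof}
Define
\[
s=a_0+a_1+a_2,\qquad Q=\tfrac12\sum_i(a_i-a_{i+1})^2,\qquad P=a_0a_1a_2/s^3 .
\]
A bar denotes evaluation at $\bar a$. Direct calculation gives
\begin{equation}\label{eq:ident}
\nabla s\cdot F=s\big(1-\tfrac43s\big)+\tfrac13Q,\qquad \nabla P\cdot F=-PQ/s,\qquad \rho^2=\tfrac23Q+\tfrac13\big(s-\tfrac34\big)^2 .
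\end{equation}

\emph{Leaving the origin.} Consider regular configurations with $s\le0.6$. Here $\nabla s\cdot F\ge s/5$ and $z_B\ge0.4$. By \eqref{eq:flux}, (S1) and (S2), we have $\LL s=\Omega(s+\sigma)$ and $n\Gamma s=O(s+\sigma)$. Theorem~\ref{th:escape} with $H=s$ shows that $s$ exceeds $0.6$ within time $O(\log n)$. By \eqref{eq:ode} and \eqref{eq:ident}, $\bar s'>0$ whenever $\bar s\in[0.55,0.6]$. So $s\ge\frac12$ from then on.

\emph{Leaving the centre.} Consider regular configurations with $s\ge\frac12$ and $P\ge\frac1{100}$, and put
\[
H=\tfrac1{27}-P-\tfrac1{100}\big(s-\tfrac34\big)^2 .
\]
This function has bounded derivatives of each order for $0.4\le s\le1$. By \eqref{eq:ident},
\[
\nabla H\cdot F=\frac{PQ}s+\frac{2s}{75}\big(s-\tfrac34\big)^2-\frac{Q}{150}\big(s-\tfrac34\big)\ge\frac Q{120}+\frac1{75}\big(s-\tfrac34\big)^2\ge\frac{\rho^2}{80}.
\]
Expanding at $a^*$ gives $H=\frac{16}{81}Q-\frac1{100}(s-\frac34)^2+O(\rho^3)$. Hence $|H|=O(\rho^2)$, $|\nabla H|=O(\rho)$ and $n\Gamma H=O(\rho^2+n^{-2})$.

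Each of the nine rules moves $a$ by $v/N$, where $v$ is plus or minus a unit coordinate vector, or a difference of two such vectors. Thus $Q(v)\ge1$ and $|v_0+v_1+v_2|\le1$, so
\[
\tfrac12v^{\top}\nabla^2H(a)\,v\ge\tfrac{16}{81}-\tfrac1{100}-O(\rho).
\]
Each rule fires at rate $N(\frac1{16}+O(\rho)+o(1))$, while sparks have total rate $o(N)$. Taylor's formula and \eqref{eq:drift} yield
\[
\LL H\ge\frac{\rho^2}{80}-O\big(n^{-\eps}\rho^2+n^{-0.55}\rho\big)+\frac{0.1-O(\rho)-o(1)}N=\Omega\big(\rho^2+1/n\big),
\]
where we used $n^{-0.55}\rho\le n^{-0.05}(\rho^2+1/n)$. By Theorem~\ref{th:escape}, $P$ falls below $\frac1{100}$ within time $O(\log n)$.

\emph{Approaching the boundary.} By \eqref{eq:ode} and \eqref{eq:ident}, $\bar P'=-\bar P\bar Q/\bar s+O(\eta)$. On the compact set of nonnegative vectors with $\frac12\le s\le2$ and $P\le\frac1{50}$, the ratio $Q/s$ is bounded away from zero, because $Q=0$ implies $P=\frac1{27}$. So $\bar P$ decreases exponentially to $O(\eta)$ and stays there.
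\end{proof}

Put $\ell=\ln(1/\eta)$ and $\theta=\eta^{1/13}$. A species $q$ is \emph{rare} when $z_q\le\theta$.

\begin{lemma}\label{lem:cycle}
W.h.p.\ there are successive disjoint intervals $I_{-1},I_0,I_1,\dots$, each of slow length $\ell/12$ and beginning at a stopping time, such that:
\begin{enumerate}[nosep,label=(\roman*)]
\item the first begins by time $O(\log n)$, and each later one within $O(\log n)$ of its predecessor;
\item during $I_j$, all species other than $A_j$ are rare;
\item $A_{j-1}$ is rare from the beginning of $I_j$ to the end of $I_{j+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start from a fixed time $O(\log n)$ after which \eqref{eq:ode} and Lemma~\ref{lem:boundary} hold. Call a time an \emph{$i$-checkpoint} if $\bar a_i\ge0.1$ and $\bar a_{i+1}\le\eta^{1/4}$. By \eqref{eq:ode}, every coordinate satisfies
\begin{equation}\label{eq:growth}
\bar a_i(t+t')\le(\bar a_i(t)+\eta)e^{t'}\qquad(t'\ge0).
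\end{equation}

\emph{The first checkpoint.} Some $\bar a_i$ is at least $\frac16$. If the present time is not an $i$-checkpoint, then $\bar a_{i+1}>\eta^{1/4}$, and so $\bar a_{i+2}=O(\eta^{3/4})$. By \eqref{eq:growth}, $\bar a_{i+2}\le\eta^{1/4}$ for the next $\ell/3$ time units. In this period $\bar a_{i+1}'\ge0.8\,\bar a_{i+1}$ until $\bar a_{i+1}\ge0.1$. Since $0.8/3>1/4$, an $(i+1)$-checkpoint occurs within the period.

\emph{After a checkpoint.} Let $t$ be an $i$-checkpoint. On $[t,t+\ell/6]$, \eqref{eq:growth} gives $\bar a_{i+1}\le2\eta^{1/12}$, so $\bar a_i$ stays at least $0.1$ and
\[
(1/\bar a_i)'=1-1/\bar a_i+O(\eta^{1/12}).
\]
Hence $a_i=1-O(\eta^{1/12})$ on $I=[t+\ell/12,\,t+\ell/6]$, which gives (ii).

\emph{The next checkpoint.} Let $t^+>t+\ell/6$ be the first time after $t$ with $\bar a_{i+1}\ge0.1$. On $[t+\ell/12,t^+]$ we have $\bar a_i\ge0.6$, because $\bar a_i'>0$ near that value. Therefore $\bar a_{i-1}'\le-0.8\,\bar a_{i-1}+\eta$, and $A_{i-1}$ stays rare. During this period the process is in
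\[
\RR=\{\text{regular configurations with } a_i\ge\tfrac12,\ a_{i+1}\le0.1,\ a_{i+2}\le\theta\}.
\]
Every rule that changes $a_{i+1}$ has $A_{i+1}$ as a reactant. So on $\RR$, \eqref{eq:flux}, (S1) and (S2) give
\[
\LL a_{i+1}\ge0.8\,a_{i+1}+\sigma/3,\qquad n\Gamma a_{i+1}=O(a_{i+1}+\sigma).
\]
By Theorem~\ref{th:escape}, $t^+-t=O(\log n)$ w.h.p. At time $t^+$, Lemma~\ref{lem:boundary} gives $\bar a_{i+2}=O(\eta)$, so $t^+$ is an $(i+1)$-checkpoint. By \eqref{eq:growth}, $A_{i+2}=A_{i-1}$ remains rare until $t^++\ell/6$, which gives (iii).

The horizon contains $O(\log n)$ such rounds, and we take a union bound over them. Dropping at most two initial intervals aligns the indices modulo $3$.
\end{proof}

\subsection{Step Three: The Clock}

We return to ordinary time, in which each $I_j$ has length $(L\eps/36)\ln n$.

\begin{lemma}\label{lem:clock}
For every constant $W$ there are constants $r$ and $L$ for which the following holds w.h.p. There are successive intervals $J_0,J_1,\dots$ of length $W\ln n$, beginning at stopping times. The first begins by time $O(\log n)$, and each later one within $O(\log n)$ of its predecessor. During $J_j$ all workers are in phase $j\bmod3$, and between $J_j$ and $J_{j+1}$ each worker changes phase exactly once.
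\end{lemma}
\begin{proof}
Take $K=4(g+1)$, $r=\lceil39(g+2)/\eps\rceil$ and $L\ge\max\{120,\,36(W+2K)/\eps\}$. Call a reading \emph{rare} if the species of its initiator is rare at that moment. W.h.p.\ every worker satisfies:
\begin{enumerate}[nosep,label=(R\arabic*)]
\item it has at least $r^2$ readings in every interval of length $K\ln n$;
\item fewer than $r$ of any $r^2$ consecutive readings are rare.
\end{enumerate}
For (R1), readings form a Poisson process of rate at least $\frac12$. Cut the horizon into pieces of length $\frac K2\ln n$. A given worker has fewer than $r^2$ readings in a given piece with probability at most $n^{-K/4+o(1)}$. For (R2), each reading is rare with conditional probability at most $5\theta$ given the past. W.h.p.\ no worker has $n$ readings within the horizon, and a union bound over workers and starting positions gives $n^2\binom{r^2}{r}(5\theta)^r=O(n^{-g})$.

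Let $p_j$ be the beginning of $I_j$. A worker that has had at least $r$ readings can enter phase $j-1$ only if its last $r$ readings were of $A_{j-1}$. By Lemma~\ref{lem:cycle}(iii), (R1) and (R2), no worker does so between time $p_j+K\ln n$ and the end of $I_{j+1}$.

In $[p_j+K\ln n,\,p_j+2K\ln n]$ each worker has $r$ consecutive blocks of $r$ readings. By Lemma~\ref{lem:cycle}(ii) and (R2), one of these blocks consists entirely of $A_j$. So any worker still in phase $j-1$ leaves it. Hence phase $j-1$ is empty from time $p_j+2K\ln n$ to the end of $I_{j+1}$.

For $j\ge0$, let $J_j\subseteq I_j$ begin at $p_j+2K\ln n$. During $J_j$, both phases $j-1$ and $j-2$ are empty. Phase $j+2\equiv j-1$ stays empty through $J_{j+1}$, so each worker changes phase exactly once in between.
\end{proof}

\subsection{Step Four: The Comparison Process}

Fix $j\ge3$ divisible by $3$. At the beginning of $J_j$ there are no tokens: every worker discarded its token on entering phase $0$, and none is acquired in that phase. We follow the tokens from this moment to the end of $J_{j+2}$.

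We do not condition on the success of the clock. We stop the process at the first violation of Lemma~\ref{lem:clock}, before applying (T4) in that interaction. The next three lemmas refer to this stopped process, in which only (T1)--(T3) affect tokens. Each lemma bounds the probability that its conclusion fails while the process is still running.

Let $x$, $y$ and $w$ count the workers with token $X$, token $Y$ and no token, and let $D=x-y$. A \emph{creation} is a sample or a recruitment. Cancellations preserve $D$. Let $D_i$ be its value after the $i$-th creation. Put
\[
\beta=\Delta/k,\qquad i_0=\lceil512\,g\,\beta^{-2}\ln n\rceil .
\]
The gap assumption says that $\beta^{-2}\le k/\gamma^2$. We also stop the process if one of the first $i_0$ creations is about to be a recruitment, before its colour is revealed. Lemma~\ref{lem:samples} shows that w.h.p.\ this does not happen.

\begin{lemma}\label{lem:urn}
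W.h.p., $|D_i|\le2\beta i_0$ for all $i\le i_0$, and $D_i\ge\beta i/4$ for all $i\ge i_0$.
\end{lemma}
\begin{proof}
Let $\mu_i$ be the mean of $D_{i+1}-D_i\in\{-1,1\}$, given the history before creation $i+1$ and given whether it is a sample or a recruitment. A sample uses a uniformly random baseline agent, so then $\mu_i=\beta$. A recruitment uses a uniformly random token holder, so then $\mu_i=D_i/(x+y)$, where $x+y\le i$.

The first $i_0$ creations are samples. By the maximal Azuma--Hoeffding inequality, $|D_i-\beta i|\le\beta i_0/2$ for all $i\le i_0$, except with probability $2e^{-\beta^2i_0/8}$. This proves the first claim and gives $D_{i_0}\ge\beta i_0/2$.

For $i\ge i_0$ put $V_i=D_i/i$. For both kinds of creation, $\mu_i\ge V_i$ whenever $0\le V_i\le\beta$. Moreover,
\[
V_{i+1}-V_i=\frac{\mu_i-V_i}{i+1}+\frac{D_{i+1}-D_i-\mu_i}{i+1}.
\]
The last terms are martingale differences, with ranges of length $2/(i+1)$. Since $\sum_{i\ge i_0}(i+1)^{-2}\le1/i_0$, all their partial sums lie in $[-\beta/16,\beta/16]$, except with probability $2e^{-\beta^2i_0/512}\le2n^{-g}$.

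Suppose that $V$ first falls below $\beta/4$ at index $i_2$. Let $i_1\in[i_0,i_2)$ be the last index with $V_{i_1}\ge\beta/2$. For $i_1<i<i_2$ we have $\mu_i\ge V_i$. Hence $V_{i_2}\ge\beta/2-2/i_0-\beta/8>\beta/4$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:samples}
If $W$ is large enough in terms of $\eps,\gamma,g$, then w.h.p.\ at least $i_0$ samples occur by the end of $J_{j+1}$, and no recruitment does.
\end{lemma}
\begin{proof}
No worker is in phase $2$ during this period, so there is no recruitment. Until the $i_0$-th sample, Lemma~\ref{lem:urn} gives $|D|\le2\beta i_0=O(\sqrt n\log n)$. Consider a moment of $J_{j+1}$ at which this bound holds. If $w\ge N/2$, samples occur at rate $kw/N\ge k/2$. Otherwise $x,y\ge N/5$, and cancellations occur at rate $2xy/N\ge2N/25\ge\eps k/13$.

So samples and cancellations together have rate at least $\eps k/13$. Each cancellation destroys two sampled tokens, so fewer than $2i_0$ such events precede the $i_0$-th sample. Since $i_0\le513g\gamma^{-2}k\ln n$, we can choose $W$ with $(\eps k/13)W\ln n\ge4i_0$. A Poisson variable of mean at least $4i_0$ is below $2i_0$ with probability at most $e^{-i_0/2}\le n^{-g}$.
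\end{proof}

\begin{lemma}\label{lem:consensus}
If also $W\ge3(g+2)$, then w.h.p.\ every worker holds token $X$ at the end of $J_{j+2}$.
\end{lemma}
\begin{proof}
By the last two lemmas, w.h.p.\ throughout $J_{j+2}$ we have $D>0$ and
\[
D\ge\frac{D^2}{x+y}\ge\frac{\beta^2i_0}{16}\ge\ln n .
\]
Stop the process if this fails. Put $U=w+3y$ and $\Phi=U/D$. All workers are in phase $2$. Cancellation, recruitment by $X$ and recruitment by $Y$ have rates $2xy/N$, $2xw/N$ and $2yw/N$. They change $(U,D)$ by $(-1,0)$, $(-1,1)$ and $(2,-1)$, respectively. Therefore
\[
\frac{ND}2\,\LL\Phi=-xy-w\left[\frac{xD}{D+1}-\frac{2yD}{D-1}+U\,\frac{D^2-(x+y)}{D^2-1}\right].
\]
The bracket equals $x-2y+U+o(N)=N+o(N)$, so it is at least $3N/4$. Since $x\ge(N-w)/2$ and $y\le N/2$, we also have $xy\ge yN/2-wN/4$. The right side is thus at most $-N(y+w)/2\le-NU/6$, that is, $\LL\Phi\le-\Phi/3$.

Initially $\Phi\le3N$, and $\Phi\ge1/N$ unless $U=0$. By Markov's inequality, the probability of reaching the end of $J_{j+2}$ with $U>0$ is at most $3N^2n^{-W/3}=O(n^{-g})$.
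\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Choose $W$ as in Lemmas~\ref{lem:samples} and~\ref{lem:consensus}. It depends only on $\eps,\gamma,c$. Then choose $r$ and $L$ by Lemma~\ref{lem:clock}. W.h.p.\ Lemma~\ref{lem:consensus} applies to all cycles $j=3,6,\dots$ within the horizon.

Between $J_{j+2}$ and $J_{j+3}$ nobody is in phase $1$, so no $Y$ token appears. Each worker therefore records $X$ on entering phase $0$. Outputs are not written at any other time. So all workers are correct from the beginning of $J_6$ onward, and in particular throughout $[T,2T]$ for a fixed $T=\Theta(\log n)$.

Interactions occur at total rate $\Lambda=n(n-1)/N=\Theta(n)$. W.h.p.\ the steps numbered from $1.1\Lambda T$ to $1.9\Lambda T$ all occur in $[T,2T]$. Hence there is $t_1=O(n\log n)$ such that, from every configuration, all workers are correct in steps $t_1,\dots,t_1+n$, except with probability $n^{-g+o(1)}$. By the Markov property, the same bound holds for every later window of $n$ steps. A union bound over $O(n^c)$ windows completes the proof, since $g=2c+1$.
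\end{proof}

\section{Extensions}

\subsection{Extension 1: Large baseline counts}\label{sec:dense}

When $k$ is close to $n$, the baseline agents produce too many sparks. We let a small, changing set of workers produce them instead. The set is selected by repeated squaring, as in~\cite{GS18,GGS26}.

Let $m$ be the least integer with $2^{1-2^m}\le n^{-0.1}$. Define
\[
\zeta_0=1,\qquad \zeta_{j+1}=\tfrac12\,\zeta_j\,\zeta_{\min(j,m)},
\]
so that $\zeta_j=2^{1-2^j}$ for $j\le m$. Let $m'$ be the least index with $\zeta_{m'}\le n^{-0.6}$. Then $\zeta_m\ge n^{-0.2}/2$, $\zeta_{m'}\ge n^{-0.8}/4$, and $m'\le m+5=O(\log\log n)$.

Each worker now also stores a \emph{level} $\lambda\in\{0,\dots,m'\}$. When a worker $u$ initiates an interaction with a worker $v$, they simultaneously set
\[
\lambda_u:=0,\qquad
\lambda_v:=\begin{cases}\min(\lambda_v+1,m')&\text{if }\lambda_u\ge m,\\ \min(\lambda_u,\lambda_v)+1&\text{otherwise.}\end{cases}
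\]
Baseline agents no longer affect species. Instead, an initiator at level $m'$ advances the species of a responding worker, unless a rule of \eqref{eq:rules} applies. All other rules are unchanged. Let $\sigma$ now denote the fraction of workers at level $m'$.

\begin{lemma}\label{lem:levels}
W.h.p., $1/N\le\sigma\le n^{-0.55}$ at all times after $O(\log n)$.
\end{lemma}
\begin{proof}
Let $Z_j$ count the workers at level at least $j$. Put $\xi_j=4^{j-m'}/10$, which is at least $1/\mathrm{polylog}\,n$. We show by induction that w.h.p.\ $Z_j=(1\pm\xi_j)N\zeta_j$ from a time $t_j$ onward. For $j=0$ take $t_0=0$.

A responder ends at level at least $j+1$ exactly when $\lambda_v\ge j$ and $\lambda_u\ge\min(j,m)$. With $\nu=2(N-1)/N$, this gives
\[
\LL Z_{j+1}=Z_j\,(Z_{\min(j,m)}-1)/N-\nu Z_{j+1}.
\]
Put $R=N\zeta_{j+1}=\Omega(n^{0.2})$ and $f=1+Z_{j+1}/R$. While the induction hypothesis holds, $\LL f=\nu(2-f\pm3\xi_j)$, and $Z_{j+1}$ makes jumps of size at most $2$ at total rate $O(Rf)$. Hence $\ln f$ has jumps $O(1/R)$, and
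\[
\Gamma\ln f=O(1/R),\qquad \LL\ln f=(\LL f)/f+O(1/R).
\]
By \eqref{eq:freedman}, the martingale part $M$ of $\ln f$, started at $t_j$, satisfies $|M|\le n^{-0.05}$ w.h.p. The function $\bar f=fe^{-M}$ is absolutely continuous, with
\[
\bar f'=\nu(2-\bar f\pm3\xi_j)+O(n^{-0.05}\bar f).
\]
Since $f\le1+1/\zeta_{j+1}$ always, it follows that $|f(t)-2|\le3.5\,\xi_j+O(e^{-(t-t_j)}/\zeta_{j+1})$. This is at most $\xi_{j+1}=4\xi_j$ from a time $t_{j+1}=t_j+O(\log(1/\zeta_{j+1})+\log\log n)$ onward.

The terms $\log(1/\zeta_j)$ grow geometrically up to $j=m$, and at most five follow. So $t_{m'}=O(\log n)$. After that time $\sigma=(1\pm0.1)\zeta_{m'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Consider a configuration with $1/N\le\sigma\le n^{-0.55}$. Then (S1) and (S3) hold, because each worker receives sparks at rate at most $\sigma$. Sparks do not alter the rates of the nine rules or of the label updates. So the proof of Lemma~\ref{lem:regular} applies from the time given by Lemma~\ref{lem:levels}.

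Add the bounds on $\sigma$ to the definition of a regular configuration. An initiator $u$ at level $m'$ advances every responding worker whose label is neither $h_u$ nor $h_u-1$. In a regular configuration with $z_q\ge0.4$, at least $(0.4(1-2/L)-o(1))N\ge N/3$ workers of species $q$ qualify. This is (S2), which was used only in regular configurations.

Apart from (S1)--(S3), Section~\ref{sec:analysis} used the upper bound on $k$ only through $N\ge\eps n$. The rest of the proof therefore applies unchanged. The number of worker states is $72Lr(m'+1)=O(\log\log n)$.
\end{proof}

\subsection{Extension 2: Lower bounds}

The first proof views interactions with the input as samples, as in~\cite{AAL20}.

\begin{proof}[Proof of Theorem~\ref{th:time}]
The initial output is wrong on one of the two inputs. A given worker takes no part in $Tn$ steps with probability $(1-2/n)^{Tn}\ge e^{-3T}$. Hence $T\ge\frac13\ln(1/p)$. This suffices if $\Delta>k/2$, since then $k/\Delta^2<2$.

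Now let $\beta=\Delta/k\le\frac12$. Record each step by its ordered pair, replacing a baseline agent by its colour, and writing a dummy symbol if both agents are baseline agents. These records are independent and determine the states of the workers. A record contains a colour with probability at most $2k/n$, and only the law of this colour differs between the two inputs. The Kullback--Leibler divergence between the two transcripts is therefore at most
\[
Tn\cdot\frac{2k}n\cdot\beta\ln\frac{1+\beta}{1-\beta}\le\frac{8T\Delta^2}k .
\]
By the Bretagnolle--Huber inequality~\cite{BH79}, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So $2p\ge\frac12e^{-8T\Delta^2/k}$, as required.
\end{proof}

The second proof adapts the density arguments of~\cite{Doty14,AAEGR17,GGS26} to sparse inputs.

\begin{proof}[Proof of Theorem~\ref{th:space}]
Run the protocol on input $(k_1,k_2)$, and let $t$ be the promised step. Condition on the configuration at step $t-\lfloor n/2\rfloor$. Some worker state $q_0$ has count at least $n/(2S)$.

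On the opposite input, the protocol can produce output $Y$ when all workers start in $q_0$. So there are distinct worker states $q_0,\dots,q_l$, with $l<S$, such that $q_l$ outputs $Y$, and each $q_j$ with $j\ge1$ is produced by a transition whose two reactants lie in $\Sigma_{j-1}=\{X_0,Y_0,q_0,\dots,q_{j-1}\}$. Put
\[
\delta_0=\frac{k_2}{Sn}\le\frac14,\qquad \delta_j=\frac{\delta_{j-1}^3}{400}=20\Big(\frac{\delta_0}{20}\Big)^{3^j}.
\]
Every state of $\Sigma_0$ has count at least $\delta_0n$. Suppose that $\delta_l\ge n^{-1/2}$.

Assume that every state of $\Sigma_{j-1}$ has count at least $\delta n$, where $\delta=\delta_{j-1}$. For the next $\lfloor\delta n/4\rfloor$ steps these counts remain at least $\delta n/2$. Each such step increases the count of $q_j$ with probability at least $\delta^2/5$. While that count is below $\delta_jn$, a step decreases it with probability at most $2\delta_j\le\delta^2/800$, and by at most two. By Chernoff bounds, the count reaches $\delta_jn$ within these steps, except with probability $e^{-\Omega(\delta^3n)}=e^{-\Omega(\sqrt n)}$. At that moment every state of $\Sigma_j$ has count at least $\delta_jn$.

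There are $O(\log\log n)$ stages, and together they take at most $n/8$ steps. So with probability $1-o(1)$ some worker is in state $q_l$ during the window. It stays idle until step $t$ with probability at least $(1-2/n)^{n/2}=1/e-o(1)$. The error probability at step $t$ then exceeds $1/4$.

If $20(\delta_0/20)^{3^S}\ge n^{-1/2}$, this argument applies to every conditioning, which contradicts the hypothesis. Hence $3^S\ln(20Sn/k_2)>\frac12\ln n$. Since $n/k_2\ge4$, we have $\ln(20Sn/k_2)\le2^{S+1}\ln(n/k_2)$. So $6^S>\ln n/(4\ln(n/k_2))$.
\end{proof}

\section{Conclusion and Future Work}

When a constant fraction of the agents are workers, a gap of order $\sqrt k$ is necessary and sufficient for comparison in logarithmic time with polynomially small error. It can be achieved from arbitrary initial states with $O(\log\log n)$ states, and with $O(1)$ states when $k\le n^{1-\eps}$.

Three questions remain. Between these two ranges of $k$, we do not know whether Theorem~\ref{th:space} is tight. Our constants are large, and a protocol with only a few states would be valuable. Finally, we have not analyzed leaks or continually changing inputs, and it would be interesting to know which fault rates are compatible with the square-root gap.

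\appendix
\section{Proof of Theorem~\ref{th:escape}}

Let $K=\max\{1,4C_1,3/\kappa\}$ and $\delta=K/n$. For real $x$ define
\[
\omega(x)=\sqrt{x^2+\delta^2},\qquad \psi(x)=\omega(x)-x=\frac{\delta^2}{\omega(x)+x}>0 .
\]
Then
\[
\psi'=-\frac\psi\omega,\qquad \psi''=\frac{\delta^2}{\omega^3}=\frac{\psi\cdot(\omega+x)}{\omega^3}\le\frac{2\psi}{\omega^2}.
\]

Fix a configuration in $\RR$, and evaluate $\psi$ and $\omega$ at its value of $H$. The function $\omega$ is $1$-Lipschitz, and a jump changes $H$ by at most $C_1/n\le\omega/4$. Along the jump, $\psi''$ is therefore at most $(4/3)^3\cdot2\psi/\omega^2\le6\psi/\omega^2$. Taylor's formula gives
\[
\LL\,\psi(H)\le-\frac\psi\omega\Big(\LL H-\frac{3\,\Gamma H}\omega\Big)\le-\frac\psi\omega\,\kappa\Big(|H|+\frac1n\Big)\le-\frac\kappa K\,\psi .
\]
The second inequality uses $3/\omega\le3n/K\le\kappa n$, and the third uses $\omega\le K(|H|+1/n)$.

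Hence $e^{\kappa t/K}\psi(H(t))$, stopped on leaving $\RR$, is a nonnegative supermartingale. On $\RR$ the value of $\psi(H)$ lies between $\Omega(n^{-2})$ and $O(1)$. By Markov's inequality, the process stays in $\RR$ up to time $t$ with probability $O(n^2)e^{-\kappa t/K}$. \qed

\end{document}
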